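\documentclass{article}

\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\val}{\operatorname{val}}

\title{Computing near-optimal gambles for a restricted gambler in the game of Cop vs.\ Gambler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Cop vs.\ Gambler on an $n$-vertex graph when the gamble is known to the cop and the gambler's choice of gamble is restricted. The cop starts at a given vertex from which she can reach all others. If the gambler is confined to a set of vertices, a maximum-weight antichain problem gives the value of the game to within less than one round, and exactly on trees. A gamble within $1+\epsilon$ rounds of optimal is then found with $O(\log(n/\epsilon))$ minimum cuts. If each probability is confined to a rational interval, a second algorithm finds a gamble within a factor $1-\epsilon$ of optimal in time polynomial in the input size and $1/\epsilon$. With interval restrictions, computing the exact value is NP-hard, and $1/\epsilon$ cannot be replaced by $\log(1/\epsilon)$ unless $\mathrm{P}=\mathrm{NP}$.
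\end{abstract}

\section{Introduction}
The game of Cop vs.\ Gambler \cite{kw} is played on a graph $G$ with $n$ vertices. A cop is placed at a vertex $s$, and the gambler announces a probability distribution $p$ on the vertices, called a {\it gamble}. In every round he appears at an independent sample from $p$. The cop spends the first round at $s$ and may cross one edge between consecutive rounds. She wants to minimize, and he to maximize, the expected number of rounds until they are at the same vertex.

Komarov and Winkler \cite{kw} proved that the value of this game is $n$ on every connected graph, and that the uniform gamble attains it. Tsai \cite{tsai} gave two algorithms for the cop's best reply to an arbitrary gamble, and these were extended to travel times, deadlines and several cops in \cite{variations}. All of those algorithms take the gamble as input. We ask the converse question: {\it if the uniform gamble is not available, which gamble does best against the cop's best reply, and can it be computed?}

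For example, take the chain $v_0,v_1,v_2,v_3$ with the cop at $v_1$, and forbid the gambler to use $v_2$. The uniform gamble on the other three vertices lasts $3$ expected rounds. Theorem \ref{thm:set} below shows that the optimum is $(5+\sqrt5)/2\approx3.618$. It is attained by $p\approx(0.382,0,0,0.618)$, which leaves an allowed vertex unused. The problem is also not one of concave maximization. On a chain of three vertices with the cop at the first, the gambles $(1/3,1/3,1/3)$ and $(0,0,1)$ both last $3$ rounds, but their average lasts only $23/8$.

We treat two kinds of restriction. In the first, the gambler must stay in a set $S$. If $D$ is the largest distance from $s$ to a vertex of $S$, the value is clearly at least $\max(|S|,D+1)$, and the argument of \cite[Theorem 1]{throttling} shows that it is at most $|S|+D$. These estimates can differ by a factor close to $2$. Apart from them and the bound of \cite{kw}, we know of no earlier result on the question. We determine the value to within one round, and exactly on trees (Theorem \ref{thm:set}). In the second kind, each $p_v$ must lie in a given interval. Here we give a fully polynomial approximation scheme (Theorem \ref{thm:fptas}) and prove that the exact problem is NP-hard (Theorem \ref{thm:hard}).

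Tsai's algorithms are analogs of shortest path algorithms. In the same analogy, our question corresponds to lengthening a shortest path under a budget, which Fulkerson and Harding \cite{fh} solved by network flow methods. As in that problem, we optimize over vertex potentials, although our objective is not linear. The reductions to minimum cut use standard techniques from \cite{picard,hn,ishikawa,sf}. The hardness proof borrows the use of a single square term from \cite{pv}, and the encoding of {\sc Partition} by two slightly different binary counters from \cite{ds}.

\section{Optimal Gambler Strategy}
The graph $G$ may be directed or undirected. It has $n\geq2$ vertices and $m$ edges, and every vertex is reachable from $s$. Let $d(u,v)$ be the distance from $u$ to $v$, and let $N(v)$ consist of $v$ and its out-neighbors. For a function $t$ on the vertices, write $t^-(v)=\min_{u\in N(v)}t(u)$. Throughout, $0<\epsilon<1$.

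A cop who follows the walk $w_0,w_1,\ldots$, where $w_{k+1}\in N(w_k)$, has expected chase time $\sum_{k\geq0}\Pi_k$, where $\Pi_k=\prod_{j<k}(1-p_{w_j})$. Let $T_p(v)$ be the optimal expected chase time from $v$. As in \cite[Lemma 1]{tsai},
\begin{equation}\label{eq:bellman}
T_p(v)=1+(1-p_v)T_p^-(v).
\end{equation}
Staying at $v$ shows that $T_p(v)\leq1/p_v$. Walking to a most likely vertex and staying there shows that $T_p(s)<2n$. We write $\val$ for the supremum of $T_p(s)$ over the allowed gambles.

Call $t:V(G)\to\mathbb R$ a {\it certificate} for $p$ if
\begin{equation}\label{eq:cert}
t(v)\leq1+(1-p_v)t^-(v)\qquad\text{for every }v.
\end{equation}

\begin{lemma}\label{lem:cert}
Every certificate for $p$ is at most $T_p$. For every real $\tau\geq1$, the function $\min(T_p,\tau)$ is a certificate for $p$.
\end{lemma}
\begin{proof}
Applying \eqref{eq:cert} along a walk gives $t(w_0)\leq\sum_{j<k}\Pi_j+\Pi_kt(w_k)$. If the walk has finite expected chase time then $\Pi_k\to0$, which proves the first claim.

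Now let $t=\min(T_p,\tau)$. If $T_p^-(v)\leq\tau$, then $t^-(v)=T_p^-(v)$ and \eqref{eq:cert} follows from \eqref{eq:bellman}. Otherwise $t(v)=t^-(v)=\tau<T_p(v)\leq1/p_v$, which also gives \eqref{eq:cert}.
\end{proof}

Our sets of allowed gambles are compact. Hence $\val$ is the maximum of $t(s)$ over a compact set of pairs $(p,t)$ with $1\leq t\leq2n$, and an optimal gamble exists.

For fixed positive $t$, inequality \eqref{eq:cert} is an upper bound on each $p_v$ separately. Both of our algorithms therefore choose $t$ first, and try to make these upper bounds add up to at least $1$.

They do so by solving {\it closure problems}. An instance consists of nodes with rational weights and implications between nodes. Some nodes may be required and some excluded. A set of nodes is {\it closed} if it respects all these conditions. One minimum cut computation, in a network of size linear in the instance, finds a closed set of maximum weight or shows that there is none \cite{picard}.

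\subsection{Algorithm for a Set of Allowed Vertices}
\label{sec:set}
Here the allowed gambles are those supported in a given nonempty set $S$. Put $D=\max_{v\in S}d(s,v)$ and
$$
X=\{(v,i):v\in S,\ i\in\mathbb Z,\ 0\leq i\leq d(s,v)\}.
$$
Order $X$ by $(u,i)\preceq(v,j)$ if $d(u,v)\leq j-i$, that is, if a cop at $u$ at time $i$ could be at $v$ at time $j$. An antichain $A$ contains at most one pair for each vertex. For $\tau$ larger than all its second coordinates, define its weight by
$$
w_A(\tau)=\sum_{(v,i)\in A}\frac1{\tau-i}.
$$
For nonempty $A$, let $\tau_A$ be the unique such $\tau$ with $w_A(\tau)=1$, and let
$$
\tau^*=\max_A\tau_A.
$$
The algorithm locates $\tau^*$ by bisection.

\begin{algorithm}[H]
\begin{algorithmic}
\State {Choose $v\in S$ with $d(s,v)=D$}
\State {$A=\{(v,D)\}$, $lo=D+1$, $hi=n$}
\While {$hi-lo>\epsilon$}
	\State {$\tau=(lo+hi)/2$}
	\State {Find an antichain $A'$ maximizing $w_{A'}(\tau)$}
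	\If {$w_{A'}(\tau)\geq1$}
		\State {$A=A'$, $lo=\tau$}
	\Else
		\State {$hi=\tau$}
	\EndIf
\EndWhile
\State {Return $p_v=1/((lo-i)\,w_A(lo))$ for $(v,i)\in A$, and $p_v=0$ elsewhere}
\end{algorithmic}
\end{algorithm}

\subsubsection{Analysis}
We first turn antichains into gambles.

\begin{lemma}\label{lem:lower}
If $A$ is an antichain with $w_A(\tau)\geq1$, then the gamble with $p_v=1/((\tau-i)w_A(\tau))$ for $(v,i)\in A$ satisfies $T_p(s)\geq\tau$. In particular $\val\geq\tau^*$. Moreover, $D+1\leq\tau^*\leq n$.
\end{lemma}
\begin{proof}
Define
$$
\ell(x)=\min\Big(d(s,x),\ \min_{(v,i)\in A}\big(i+\max(d(v,x)-1,0)\big)\Big).
$$
Then $\ell(s)=0$, and $\ell(y)\leq\ell(x)+1$ whenever $y\in N(x)$. Let $(v,i)\in A$. By definition $\ell\leq i$ on $N(v)$. Also $\ell(v)=i$, because $d(s,v)\geq i$ and every other $(u,j)\in A$ has $d(u,v)>i-j$.

Put $t=\tau-\ell$. Every vertex satisfies $t(v)\leq1+t^-(v)$, which is \eqref{eq:cert} when $p_v=0$. For $(v,i)\in A$ we have $t(v)=t^-(v)=\tau-i\leq1/p_v$, so \eqref{eq:cert} holds there too. Lemma \ref{lem:cert} gives $T_p(s)\geq\tau$.

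A single pair $(v,D)$ shows that $\tau^*\geq D+1$. For the upper bound, take any nonempty antichain $A$ and any $(v,i)\in A$, and follow a shortest path from $s$ to $v$. The function $\ell$ rises by at most one per step, and it does not rise on leaving a vertex used by $A$. So at least $i$ vertices are unused, that is, $n-i\geq|A|$. Hence $w_A(n)\leq1$ and $\tau_A\leq n$.
\end{proof}

In the other direction, we round the chase times with a common random threshold.

\begin{lemma}\label{lem:upper}
$\val<\tau^*+1$.
\end{lemma}
\begin{proof}
Let $p$ be optimal, $\tau=\val$ and $t=\min(T_p,\tau)$. Since $\tau^*\geq D+1$, we may assume that $\tau\geq D+2$. Choose $\theta$ uniformly from $[0,1)$ and put
$$
\ell(v)=\lfloor\tau-t(v)+\theta\rfloor.
$$
Then $\ell\geq0$ and $\ell(s)=0$. By \eqref{eq:cert}, $\ell(u)\leq\ell(v)+1$ for $u\in N(v)$, so $\ell(v)\leq d(s,v)$. Therefore
$$
A=\{(v,\ell(v)):v\in S\text{ and }\ell(u)\leq\ell(v)\text{ for all }u\in N(v)\}
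$$
is a subset of $X$. If $v$ is used by $A$ and $x\neq v$, then $\ell(x)\leq\ell(v)+d(v,x)-1$. So $A$ is an antichain.

A vertex $v\in S$ is used exactly when $\lfloor\tau-t(v)+\theta\rfloor=\lfloor\tau-t^-(v)+\theta\rfloor$. This has probability $1-t(v)+t^-(v)$, which is at least $p_vt^-(v)$ by \eqref{eq:cert}. When $v$ is used we have $\ell(v)>\tau-t^-(v)-1$, and hence
$$
0<\tau-1-\ell(v)<t^-(v).
$$
The expected contribution of $v$ to $w_A(\tau-1)$ is thus at least $p_v$, and strictly more if $p_v>0$. So $w_A(\tau-1)>1$ for some $\theta$, and that antichain has $\tau_A>\tau-1$.
\end{proof}

On trees a convexity argument removes the error.

\begin{lemma}\label{lem:tree}
If $G$ is an undirected tree, then $\val=\tau^*$.
\end{lemma}
\begin{proof}
Root $G$ at $s$ and let $G_v$ be the subtree of $v$. For $z\geq0$, let $\phi_i(z)=z/(1-iz)$ if $iz<1$, and $\phi_i(z)=+\infty$ otherwise. Define
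$$
F_v(z)=\max_A\sum_{(x,i)\in A}\phi_i(z),
$$
where $A$ ranges over the antichains, including the empty one, for the graph $G_v$ with start $v$ and allowed set $S\cap V(G_v)$. Each $F_v$ is convex.

Fix an allowed gamble $p$, and let $p(G_v)$ be the total probability in $G_v$. We show by induction from the leaves that
\begin{equation}\label{eq:tree}
p(G_v)\leq F_v(1/\tau)\qquad\text{whenever }0<\tau\leq T_p(v).
\end{equation}
This is trivial if $G_v$ misses $S$. If $G_v$ meets $S$ and $\tau\leq1$, then $F_v(1/\tau)\geq\phi_0(1/\tau)\geq1$. So let $\tau>1$. We have $p_v\leq1/\tau$, and by \eqref{eq:bellman} every child $c$ of $v$ has $T_p(c)\geq(\tau-1)/(1-p_v)$. By induction $p(G_v)\leq\psi(p_v)$, where
$$
\psi(z)=z+\sum_cF_c\Big(\frac{1-z}{\tau-1}\Big).
$$
The function $\psi$ is convex on $[0,1/\tau]$, and $p_v=0$ if $v\notin S$. It therefore suffices to bound $\psi(0)$, and also $\psi(1/\tau)$ when $v\in S$.

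In the order for $G_v$, pairs $(x,i)$ and $(y,j)$ from the subtrees of different children are incomparable, since $d(x,y)>d(v,y)\geq j-i$ and symmetrically. We can thus unite antichains of the children after adding $1$ to all second coordinates. This gives
$$
\psi(0)=\sum_cF_c(1/(\tau-1))\leq F_v(1/\tau).
$$
If $v\in S$, we can instead unite them unchanged and add $(v,0)$, because their pairs $(y,j)$ have $j<d(v,y)$. This gives
$$
\psi(1/\tau)=1/\tau+\sum_cF_c(1/\tau)\leq F_v(1/\tau),
$$
and \eqref{eq:tree} follows.

Finally take $v=s$ and $\tau=T_p(s)$. By \eqref{eq:tree}, some nonempty antichain $A$ either has a second coordinate at least $\tau$ or has $w_A(\tau)\geq1$. In both cases $\tau\leq\tau_A\leq\tau^*$.
\end{proof}

Applied to a spanning tree, Lemmas \ref{lem:lower} and \ref{lem:tree} recover the bound $\val\leq n$ of \cite{kw}.

The equality $\val=\tau^*$ can fail when $G$ has cycles. Take the cycle $v_0,\ldots,v_{12}$ with $s=v_0$, add a vertex $v_1'$ adjacent to $v_0$ and $v_2$, and let $S=\{v_1,v_1',v_4,v_7\}$. At $\tau=5+\sqrt6$, the antichain $\{(v_1,1),(v_1',1),(v_7,6)\}$ has weight $1$. No antichain is heavier:
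\begin{itemize}
\item One containing $(v_4,4)$ uses neither $v_1$ nor $v_1'$, so its weight is at most $\frac1{\tau-4}+\frac1{\tau-6}<1$.
\item One containing $(v_7,6)$ but not $(v_4,4)$ does not use $v_4$, so its weight is at most $\frac2{\tau-1}+\frac1{\tau-6}=1$.
\item Any other has weight at most $\frac2{\tau-1}+\frac1{\tau-3}+\frac1{\tau-5}<1$.
\end{itemize}
So $\tau^*=5+\sqrt6<7.45$. However, the gamble $(2,2,1,11)/16$ on $S$ has $T_p(v_7)=16/11$, $T_p(v_4)=373/88$, $T_p(v_1)=4547/704$ and $T_p(s)=82/11>7.45$.

\begin{theorem}\label{thm:set}
Suppose that every vertex is reachable from $s$ and that the gambler is confined to a nonempty set $S$. Then
$$
\tau^*\leq\val<\tau^*+1,
$$
and $\val=\tau^*$ if $G$ is an undirected tree. The algorithm of Section \ref{sec:set} returns an allowed gamble with $T_p(s)\geq\tau^*-\epsilon$. It uses $O(\log(n/\epsilon))$ minimum cuts in networks with $O(m(D+1))$ arcs, and runs in time polynomial in $n$ and $\log(1/\epsilon)$.
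\end{theorem}
\begin{proof}
The statements about $\val$ are Lemmas \ref{lem:lower}--\ref{lem:tree}. The algorithm maintains $lo\leq\tau^*\leq hi$ and $w_A(lo)\geq1$, so Lemma \ref{lem:lower} gives its guarantee.

A heaviest antichain is found by the usual closure construction. For $v\in V(G)$ and $0\leq i\leq D$, create nodes $(v,i)^+$ and $(v,i)^-$. Their weights are $1/(\tau-i)$ and $-1/(\tau-i)$ if $(v,i)\in X$, and zero otherwise. Let $(v,i)^-$ imply $(v,i)^+$. For $i<D$, let $(v,i)^+$ imply $(u,i+1)^-$ for each $u\in N(v)$.

Given a closed set, the pairs of $X$ of which it contains only the plus node form an antichain of the same weight. Conversely, the smallest closed set containing the plus nodes of an antichain contains none of its minus nodes, so it weighs at least as much as the antichain. There are $O(m(D+1))$ nodes and implications, and the weights have $O(\log(n/\epsilon))$ bits.
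\end{proof}

\subsection{Algorithm for Intervals of Allowed Probabilities}
\label{sec:interval}
Now we are given rationals $0\leq a_v\leq b_v\leq1$ with $\sum_va_v\leq1\leq\sum_vb_v$. A gamble is allowed if $a_v\leq p_v\leq b_v$ for all $v$. The intervals $[0,0]$ and $[0,1]$ give the previous setting.

Let $K=\lceil1/\epsilon\rceil$ and $L=2nK$. A {\it labeling} assigns to each vertex two integers $x_v,y_v\in[K,L]$ such that
$$
y_v\leq x_u\ \text{ for all }u\in N(v),\qquad x_v\leq K+(1-a_v)y_v.
$$
Its {\it capacity} is $\sum_vf_v(x_v,y_v)$, where
$$
f_v(x,y)=\min\Big(b_v,\ 1-\frac{x-K}{y}\Big).
$$
Every labeling has $f_v(x_v,y_v)\geq a_v$.

\begin{algorithm}[H]
\begin{algorithmic}
\State {By binary search, find the largest integer $r\in[K,L]$ such that some labeling with $x_s\geq r$ has capacity at least $1$}
\State {Let $(x,y)$ be such a labeling, and set $p_v=a_v$ for all $v$}
\ForAll {$v\in V(G)$}
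	\State {Increase $p_v$ until $p_v=f_v(x_v,y_v)$ or $\sum_up_u=1$}
\EndFor
\State {Return $p$}
\end{algorithmic}
\end{algorithm}

\subsubsection{Analysis}
We show that little is lost by using integer labels, and then that the search can be carried out efficiently.

\begin{lemma}\label{lem:grid}
Some labeling with $x_s>(K-1)\val$ has capacity at least $1$.
\end{lemma}
\begin{proof}
Let $p$ be optimal and $t=\min(T_p,\val)$. Put $x_v=\lfloor(K-1)t(v)\rfloor+1$ and $y_v=\min_{u\in N(v)}x_u$. These lie in $[K,L]$ because $1\leq t<2n$. Since $y_v>(K-1)t^-(v)$, inequality \eqref{eq:cert} gives
$$
x_v\leq(K-1)t(v)+1\leq K+(1-p_v)y_v.
$$
As $a_v\leq p_v\leq b_v$, this is a labeling and $f_v(x_v,y_v)\geq p_v$ for all $v$.
\end{proof}

The capacity is not concave. It is, however, supermodular, and this is enough for a minimum cut.

\begin{lemma}\label{lem:cut}
One minimum cut in a network with $O(n^3/\epsilon^2)$ arcs finds a labeling of maximum capacity subject to $x_s\geq r$, or shows that no labeling has $x_s\geq r$.
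\end{lemma}
\begin{proof}
For fixed $y$, the continuous function $x\mapsto f_v(x,y)$ has slope $0$ up to $K+(1-b_v)y$, and slope $-1/y$ afterwards. Increasing $y$ does not decrease the slope anywhere. Hence $\delta_v(i,j)=f_v(i,j)-f_v(i-1,j)$ satisfies
$$
\gamma_v(i,j):=\delta_v(i,j)-\delta_v(i,j-1)\geq0.
$$
Since $f_v(K,y)=b_v$, telescoping gives
\begin{equation}\label{eq:telescope}
f_v(x,y)=b_v+\sum_{K<i\leq x}\delta_v(i,K)+\sum_{K<i\leq x}\ \sum_{K<j\leq y}\gamma_v(i,j).
\end{equation}

Create nodes $[x_v\geq i]$ and $[y_v\geq i]$ for $K\leq i\leq L$. Require those with $i=K$, and also $[x_s\geq r]$. Add the following implications.
\begin{itemize}
\item Each node with $i>K$ implies the corresponding node for $i-1$.
\item $[y_v\geq i]$ implies $[x_u\geq i]$ for all $u\in N(v)$.
\item $[x_v\geq i]$ implies $[y_v\geq j]$ for the least integer $j\in[K,L]$ with $i\leq K+(1-a_v)j$. If there is no such $j$, exclude $[x_v\geq i]$.
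\end{itemize}
The closed sets are now exactly the labelings with $x_s\geq r$.

Give $[x_v\geq i]$ weight $\delta_v(i,K)$ for $i>K$, and give the other nodes weight zero. For each $v$ and $K<i,j\leq L$, add a node of weight $\gamma_v(i,j)$ which implies both $[x_v\geq i]$ and $[y_v\geq j]$. These weights are nonnegative, so it is optimal to take such a node whenever both its consequences are taken. By \eqref{eq:telescope}, a heaviest closed set gives a labeling of maximum capacity. The instance has size $O(nL^2+mL)=O(n^3/\epsilon^2)$.
\end{proof}

\begin{theorem}\label{thm:fptas}
Suppose that every vertex is reachable from $s$ and that the given rational intervals admit a gamble. The algorithm of Section \ref{sec:interval} returns an allowed gamble with $T_p(s)\geq(1-\epsilon)\val$. It uses $O(\log(n/\epsilon))$ minimum cuts in networks with $O(n^3/\epsilon^2)$ arcs, and runs in time polynomial in the input size and $1/\epsilon$.
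\end{theorem}
\begin{proof}
By Lemma \ref{lem:grid}, the search finds $r>(K-1)\val$. The output is a gamble with $a_v\leq p_v\leq f_v(x_v,y_v)\leq b_v$. Thus $x_v\leq K+(1-p_v)y_v\leq K+(1-p_v)x_u$ for all $u\in N(v)$, so $x/K$ is a certificate for $p$. Lemma \ref{lem:cert} gives $T_p(s)\geq r/K\geq(1-\epsilon)\val$. The running time follows from Lemma \ref{lem:cut}, as all weights are rationals of polynomial size.
\end{proof}

Since $\val<2n$, running the algorithm with $\epsilon/(2n)$ gives additive error at most $\epsilon$, still in time polynomial in the input size and $1/\epsilon$.

\section{Hardness of the Exact Problem}
We now show that an approximation is necessary in Theorem \ref{thm:fptas} unless $\mathrm{P}=\mathrm{NP}$. The reduction passes through systems in $M\geq10$ real variables of the form
\begin{equation}\label{eq:system}
x_i\leq h_i\quad(1\leq i\leq M),\qquad x_i\leq x_j-e_{ij}\quad((i,j)\in P),
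\end{equation}
where $h_i$ and $e_{ij}$ are nonnegative integers and $i>j$ for all $(i,j)\in P$. Each system comes with an index $o$ and a rational polynomial
$$
Q(x)=x_o^2+c_0+\sum_{i=1}^Mc_ix_i.
$$

\begin{lemma}\label{lem:core}
It is NP-hard to distinguish the following two cases.
\begin{description}
\item[Yes:] Some solution of \eqref{eq:system} with all $x_i\geq0$ has $Q(x)=0$.
\item[No:] Every solution of \eqref{eq:system} with all $x_i\geq-1$ has $Q(x)\leq-1/M$.
\end{description}
\end{lemma}
\begin{proof}
We reduce from {\sc Partition} \cite{karp}, which asks whether positive integers $\omega_1,\ldots,\omega_k$ have a signed sum $\sum\pm\omega_i$ equal to zero. Put
$$
C=1+\sum_i\omega_i,\qquad\alpha_i=2^{k-i}C,\qquad\alpha_i'=\alpha_i+\omega_i\qquad(1\leq i\leq k).
$$
In both sequences, each term exceeds the sum of the later ones. Reducing modulo $C$ shows that a common signed sum of $\alpha$ and $\alpha'$ yields a zero signed sum of $\omega$, and the converse is clear. Set $\alpha_{k+1}=\alpha'_{k+1}=0$, $B=2\sum_i\alpha_i'$, $M=4k+6$ and $W=2(M+2)B$.

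Take variables $u_i,v_i$ for $0\leq i\leq k+1$, subject to
\begin{equation}\label{eq:chain}
u_i\geq\max(u_{i-1},v_{i-1})-\alpha_i,\qquad v_i\leq\min(u_{i-1},v_{i-1})\qquad(i\geq1).
\end{equation}
Write $\Delta_i=u_i-v_i$. Then $\sigma_i:=\Delta_i+\alpha_i-|\Delta_{i-1}|\geq0$. The affine function
$$
\Lambda=\sum_{i=1}^k(2\alpha_i\Delta_i+\alpha_i^2)+W\Delta_{k+1}
$$
satisfies the identity
\begin{equation}\label{eq:psi}
\Psi:=\Lambda-\Delta_0^2=\sum_{i=1}^k\big((|\Delta_{i-1}|+\sigma_i)^2-\Delta_{i-1}^2\big)+W\Delta_{k+1}-\Delta_k^2.
\end{equation}
Build a second such chain from $\alpha'$, sharing only $u_0$ and $v_0$, and define $\Lambda'$ and $\Psi'$ in the same way. There are $M$ variables in all. Require each to be at most $B$, require $v_0\leq0$, and let
$$
Q=u_0^2+Wv_0-(\Lambda+\Lambda')/2.
$$

List the $u$-variables by decreasing index and then the $v$-variables by increasing index. Each constraint in \eqref{eq:chain} bounds a later variable from above by an earlier one plus an integer in $[0,B]$. Let $x_i$ be the $i$th variable plus $(M+1-i)B$. In these coordinates the system has the form \eqref{eq:system}, and $Q$ has the required form.

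Suppose that there is a common signed sum. Take it as $u_0$, take $v_0=0$, and make \eqref{eq:chain} tight in both chains. By induction, $\Delta_i=|\Delta_{i-1}|-\alpha_i$ is a signed sum of $\alpha_{i+1},\ldots,\alpha_k$. So $\Delta_k=\Delta_{k+1}=0$ and $\Psi=0$. Likewise $\Psi'=0$, and hence $Q=0$. All the original variables lie in $[-B,B]$, so all $x_i\geq0$.

Suppose that there is no common signed sum, and take a solution with all $x_i\geq-1$. The original variables lie in $[-MB-1,B]$, so $|u_0|$ and $|\Delta_k|$ are at most $W/2$. As $v_0\leq0$, we get $u_0^2+Wv_0\leq\Delta_0^2$, and so $Q\leq-(\Psi+\Psi')/2$. By \eqref{eq:psi} and $\Delta_{k+1}\geq|\Delta_k|$,
$$
\Psi\geq\sum_{i=1}^k\sigma_i^2+\Delta_k^2.
$$
Since $\Delta_{i-1}=\pm(\Delta_i+\alpha_i-\sigma_i)$, the number $\Delta_0$ is within $\sum_{i\leq k}\sigma_i+|\Delta_k|\leq\sqrt{(k+1)\Psi}$ of a signed sum of $\alpha$. The same holds for $\alpha'$ with $\Psi'$. The two signed sums are distinct integers, so
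$$
1\leq\sqrt{(k+1)\Psi}+\sqrt{(k+1)\Psi'}\leq\sqrt{2(k+1)(\Psi+\Psi')}.
$$
Thus $Q\leq-1/(4k+4)\leq-1/M$.
\end{proof}

In the game, each $x_i$ will be a small perturbation of the chase time at one vertex, and $Q$ will measure how much probability the gambler can place.

\begin{theorem}\label{thm:hard}
Given a connected undirected graph, a start $s$, rational intervals and an integer $\tau$, it is NP-hard to decide whether $\val\geq\tau$. Unless $\mathrm{P}=\mathrm{NP}$, no algorithm finds an allowed gamble with $T_p(s)\geq(1-\epsilon)\val$ for all such inputs in time polynomial in the input size and $\log(1/\epsilon)$.
\end{theorem}
\begin{proof}
Take an instance from Lemma \ref{lem:core}. Let $q$ be the least power of $2$ with $q\geq M$, so that $q\geq16$. Let $H$ be the least integer that is at least $q$ and all of $h_i+1$, $e_{ij}$ and $|c_0|,\ldots,|c_M|$. Put $\kappa_o=3$ and $\kappa_i=2$ for $i\neq o$. Define
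$$
\eta=H^{-7},\quad\tau=q^3+2,\quad\lambda_i=q^3-2M+2i-1,\quad\frac1{\beta_i}=\frac{2q-\kappa_i}{q^4}-\frac{\eta c_i}{q^6}.
$$
Then $q^3/2<\beta_i<2q^3/3$, and $\beta_i$ is within $\eta H$ of $q^4/(2q-\kappa_i)$. This fraction is not an integer, since its denominator has an odd factor greater than $1$. So $\beta_i$ is at distance at least $1/(4q)$ from every integer.

\medskip\noindent{\it The graph.}
Start with vertices $s,z_1,\ldots,z_M$. All paths below have new inner vertices, and every vertex has interval $[0,0]$ unless stated otherwise. For each $i$, add:
\begin{itemize}
\item two {\it gates} with interval $[0,1]$, each adjacent to $s$ and joined to $z_i$ by a path of length $q^3+1-\lambda_i$;
\item $\kappa_i$ {\it leaves} with interval $[1/(q^2+\eta h_i),1]$, each joined to $z_i$ by a path of length $\lambda_i-q^2$;
\item a vertex $r_i$ with interval $[0,1]$, joined to $z_i$ by a path of length $\lambda_i-\lfloor\beta_i\rfloor-1$, and a pendant neighbor $r_i'$ of $r_i$ whose probability is fixed at $1/\beta_i$.
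\end{itemize}
For each $(i,j)\in P$, join $z_i$ to $z_j$ by a path of length $\lambda_i-\lambda_j\geq2$. Let $z_{ij}$ be its inner vertex next to $z_j$, and fix the probability there at
$$
\rho_{ij}=\frac{\eta e_{ij}}{\lambda_j+\eta h_j}.
$$

Call the gates, the leaves and the vertices $r_i$ {\it adjustable}. Define
$$
\Phi_i(y)=\frac{2y}{q^3+y}+\frac{\kappa_i}{q^2+y}+1-\frac{\lfloor\beta_i\rfloor+y}{\beta_i},
$$
$$
\mu=\sum_i\Phi_i(0)-\frac{\eta^2}{q^6}\Big(c_0+\frac1{2M}\Big).
$$
Finally, attach a path of length $\tau-1$ to $s$, and fix the probability of its far end at $1-\mu-\sum_i1/\beta_i-\sum_P\rho_{ij}$. The adjustable vertices must then receive total probability exactly $\mu$.

These intervals admit a gamble. Indeed, $1-\lfloor\beta_i\rfloor/\beta_i\geq1/(4q^4)$, so $\mu\geq\sum_i\kappa_i/q^2$, which is at least the sum of the lower bounds on the adjustable vertices. Also $\Phi_i(0)+1/\beta_i\leq4/q^2$ and $\rho_{ij}\leq H^{-6}$, so the last fixed probability lies in $(0,1)$. The construction has polynomial size.

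For $|y|\leq1$, expanding the first two fractions in $\Phi_i$ gives
$$
\Big|\Phi_i(y)-\Phi_i(0)-\frac{\eta c_iy+(\kappa_i-2)y^2}{q^6}\Big|\leq\frac{|y|^3}{q^6}.
$$
Consequently, whenever all $|x_i|\leq H$,
\begin{equation}\label{eq:mass}
\sum_i\Phi_i(\eta x_i)=\mu+\frac{\eta^2}{q^6}\Big(Q(x)+\frac1{2M}+E\Big)\qquad\text{with }|E|\leq H^{-3}.
\end{equation}

\medskip\noindent{\it In the Yes case, $\val\geq\tau$.}
Take a solution $x\geq0$ with $Q(x)=0$ and put $y_i=\eta x_i$, so that $0\leq y_i\leq1/(4q)$. Define $t$ as follows.
\begin{itemize}
\item Set $t(s)=\tau$, $t(z_i)=\lambda_i+y_i$, $t(r_i')=\beta_i$, and $t=q^3+1$ at the gates.
\item At the inner vertices of a path from $z_i$ to a gate, let $t$ rise by one per step away from $z_i$.
\item Let $t$ fall by one per step from $z_i$ to each of its leaves, to $r_i$ and to each $z_{ij}$, and also along the last path attached to $s$.
\end{itemize}
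Then $t$ changes by at most one across every edge, so \eqref{eq:cert} holds wherever $p_v=0$. It holds at $r_i'$, where $t=t^-=\beta_i$, and at the end of the last path, where $t=t^-=1$. At $z_{ij}$ we have $t=\lambda_j+1+y_i$ and $t^-=\lambda_j+y_j$. There \eqref{eq:cert} reads $y_i\leq y_j-\rho_{ij}(\lambda_j+y_j)$, which follows from \eqref{eq:system}.

At a gate of $z_i$, a leaf of $z_i$ and $r_i$, inequality \eqref{eq:cert} bounds the probability by
$$
\frac{y_i}{q^3+y_i},\qquad\frac1{q^2+y_i},\qquad1-\frac{\lfloor\beta_i\rfloor+y_i}{\beta_i},
$$
respectively. Each bound lies in the interval of its vertex. Their total is $\sum_i\Phi_i(y_i)$, which exceeds $\mu$ by \eqref{eq:mass}. So $t$ is a certificate for some allowed gamble, and $\val\geq\tau$.

\medskip\noindent{\it In the No case, $\val<\tau-\eta^4$.}
Suppose that an allowed gamble has $T_p(s)\geq\tau-\eta^4$, and put $y_i=T_p(z_i)-\lambda_i$. By \eqref{eq:bellman}, $T_p$ changes by at most one across an edge. Hence, for each gate $g$ and leaf $l$ of $z_i$ and each $(i,j)\in P$,
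\begin{align*}
q^3+1-\eta^4&\leq T_p(g)\leq1+(1-p_g)(q^3+y_i),\\
q^2+y_i&\leq T_p(l)\leq1/p_l\leq q^2+\eta h_i,\\
\lfloor\beta_i\rfloor+1+y_i&\leq T_p(r_i)\leq1+(1-p_{r_i})\beta_i,\\
\lambda_j+1+y_i&\leq T_p(z_{ij})\leq1+(1-\rho_{ij})(\lambda_j+y_j).
\end{align*}
The first two lines show that $x_i=y_i/\eta$ lies in $[-\eta^3,h_i]$. The first three bound the probabilities of the adjustable vertices, and summing these bounds gives
\begin{equation}\label{eq:total}
\mu\leq\sum_i\Phi_i(y_i)+\frac{2M\eta^4}{q^3-1}\leq\sum_i\Phi_i(y_i)+\eta^4.
\end{equation}
The fourth line gives $x_i\leq x_j-e_{ij}+\eta H^2$.

Since $i>j$ on $P$, the numbers $x_i'=x_i-i\eta H^2$ satisfy \eqref{eq:system}. They are all at least $-1$, so $Q(x')\leq-1/M$. As $|x_i-x_i'|\leq H^{-4}$, it follows that $Q(x)\leq-1/M+2H^{-2}$. Now \eqref{eq:mass} and \eqref{eq:total} give
$$
0\leq-\frac1{2M}+2H^{-2}+H^{-3}+\eta^2q^6\leq-\frac1{2M}+4H^{-2}<0,
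$$
a contradiction.

\medskip
This proves the first claim. For the second, run the supposed algorithm with $\epsilon=\eta^4/\tau$, for which $\log(1/\epsilon)$ is polynomial in the input size. Evaluate $T_p(s)$ for its output by either algorithm of \cite{tsai}, in exact rational arithmetic. The result is at least $\tau-\eta^4$ precisely in the Yes case.
\end{proof}

The reduction uses intervals with very precise endpoints, so it does not apply to a gambler who is only confined to a set $S$. For that case on general graphs, we leave open whether error $\epsilon$ can be reached in time polynomial in $n$ and $\log(1/\epsilon)$.

\end{document}
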